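# Existence of regeneration schemes for discrete-event systems that use only random variates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Henderson and Glynn asked whether the regeneration times of a discrete-event simulation can be identified without computing its $m$-step transition kernel, and gave evidence that they cannot. We show that, for generalized semi-Markov processes, exact regeneration times can be identified at finite expected cost, without evaluating even the clock densities. We assume a known minorization and, for each clock distribution, a known support interval, a positive lower bound on the density, a bound on the mean, and a power-law bound on the characteristic function. If the regeneration is postponed by a suitable fixed number of transitions, its probability can be brought arbitrarily close to the minorization constant, and any prescribed moment of the cost can be made finite. Postponement is necessary in general. For two superposed renewal processes with densities in a given analytic class, splitting over $n$ transitions is possible with a bounded $r$th moment of the cost if and only if $r<(n-1)/2$.

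*Keywords:* Regenerative simulation; Generalized semi-Markov processes; Bernoulli factories; Perfect sampling

## 1. Introduction

Two independent renewal processes are superposed. Their interarrival times come from a generator that you may call as often as you like. You know only that its density lives on $(0,1)$, is at least $1/2$, and obeys given bounds on its derivatives. You watch $n$ arrivals, and may then raise a flag. Can you arrange that the chance of the flag is positive, and that neither this chance nor the distribution of the flagged state depends on the initial offset between the streams, as that offset ranges over a small interval? Can you do it with a finite expected number of calls?

This is a small instance of a basic problem in steady-state simulation. Well-posed simulations possess regeneration times [7], which are constructed by the splitting method of [2,18]. To locate them one flips a coin whose bias involves an $m$-step transition density [16]. In discrete-event systems one typically has $m>1$, and that density is out of reach [9].

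Henderson and Glynn [10] asked whether the ability to generate variates could replace knowledge of the density. They proved that, over broad classes of distributions, the required residual variate cannot be generated. They closed by suggesting that no practical algorithm of this kind exists for general discrete-event systems.

The positive results that we know of need more than variates, or give less than exact regeneration. The constructions in [8,9,14] use the clock distributions explicitly. Splitting with an estimated density [3] is approximate. Lee, Doucet and Łatuszyński [12] use Bernoulli factories [11,17] to split an intractable kernel exactly, but they need a single state that is hit with positive probability. The sample-only couplings of [13] are for countable spaces.

We show that, under quantitative bounds on the clock distributions, variates are enough. The scheme applies to any generalized semi-Markov process with finitely many event types and a known minorization. It is exact, leaves the simulated path unchanged, and gives up an arbitrarily small part of the regeneration probability.

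The reason is that event times are sums of clocks. It is known in statistics that the density of a sum is easier to estimate than that of a summand [6]. We show that the density of a sufficiently long sum can be turned into an exact coin at finite expected cost. We then show that, after enough transitions, the initial clock readings influence the state only through such sums. Thus a large number of steps, which is the source of the difficulty in [10], also supplies the remedy.

Section 2 describes the model. Section 3 proves the existence theorem. Section 4 shows that neither the postponement nor the bound on the characteristic functions can simply be dropped. Section 5 draws the consequences for regenerative simulation and perfect sampling, and answers the opening question.

## 2. Splitting in discrete-event systems

We consider a generalized semi-Markov process (GSMP) with a countable set of discrete states and with events $1,\dots,K$. Each discrete state $s$ has a nonempty set $E(s)$ of active events. A state of the associated Markov chain $(X_i)$ is a pair $x=(s,c)$, where $c=(c_e:e\in E(s))$ consists of distinct positive clock readings.

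The event $e^*$ with the smallest reading triggers the next transition, and the new discrete state $s'$ is drawn from routing probabilities $p(\cdot\mid s,e^*)$. Events in $E(s')\cap E(s)$ other than $e^*$ keep their clocks, whose readings fall by $c_{e^*}$. Every other event $e\in E(s')$ receives a new clock, whose length is drawn independently from $F_e$. All remaining clocks are discarded.

The sets $E(s)$ and the routing probabilities are known. The vector $F=(F_1,\dots,F_K)$ is unknown, but we can generate variates from each $F_e$. Write $P_F$ for the transition kernel. Let $\mathscr F$ be the class of all $F$ that satisfy the following for every $e$.

**A1.** For known constants $L,\gamma>0$,
$$\int y\,F_e(dy)\le L,\qquad \Big|\int e^{i\xi y}F_e(dy)\Big|\le L(1+|\xi|)^{-\gamma}\quad(\xi\in\mathbb R).$$

**A2.** $F_e$ is concentrated on a known open interval $I_e\subseteq(0,\infty)$. Moreover $F_e(dy)\ge\psi_e(y)\,dy$, where $\psi_e$ is a known function that is bounded, continuous and positive on $I_e$, and zero elsewhere.

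**Remark 1.** The decay in A1 holds if $F_e$ has a density $f$ with $\int|f(y+h)-f(y)|\,dy=O(|h|^\gamma)$. This covers every density of bounded variation, and the gamma, Weibull and beta families. By A1 the $F_e$ have no atoms, so ties do not arise.

As in [10], we suppose that a nonempty set $A$, an integer $m$, a constant $\lambda>0$ and a distribution $\varphi$ are known such that
$$P_F^m(x,\cdot)\ge\lambda\varphi(\cdot)\qquad\text{for all }x\in A.\tag{1}$$

A *procedure* draws variates sequentially from the $F_e$, may use independent randomization, and stops after an almost surely finite number $T$ of draws. We call $T$ its *cost*. As in [10], known functions can be evaluated exactly and known distributions can be sampled.

**Definition 1.** An *$n$-step splitting scheme* on $A$, for a class of vectors $F$, is a procedure that takes $x\in A$ and returns $X_0=x,X_1,\dots,X_n$ and a flag $Z\in\{0,1\}$. For every $F$ in the class we require that:

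1. the path is distributed as a Markov chain with kernel $P_F$; and
2. $\mathbb P_x(Z=1,X_n\in\cdot)=\lambda_F\nu_F(\cdot)$, where the number $\lambda_F>0$ and the distribution $\nu_F$ do not depend on $x\in A$.

The regenerative method does not require $\lambda_F$ or $\nu_F$ to be known. It only requires the flags.

## 3. An existence result

**Theorem 1.** *Fix $A,m,\lambda,\varphi$, and let $\mathscr F_0$ be the class of $F\in\mathscr F$ that satisfy (1). For every $\lambda'\in(0,\lambda)$ and every $r>0$, there are an integer $n>m$ and an $n$-step splitting scheme on $A$ for $\mathscr F_0$ such that*
$$\inf_{F\in\mathscr F_0}\lambda_F\ge\lambda'\qquad\text{and}\qquad\sup_{F\in\mathscr F_0}\ \sup_{x\in A}\ \mathbb E_xT^r<\infty .$$
*The path is produced by ordinary simulation, and the flag is computed afterwards.*

We begin with three lemmas about coins. A *$p$-coin* is a Bernoulli($p$) variable, and a *$\mu$-sign* is a $\{-1,1\}$-valued variable with mean $\mu$. The mean of a product of independent signs is the product of their means. Call a procedure *fast* if each moment of the number of inputs it uses is bounded over the admissible parameter values.

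Suppose that a fast procedure uses $J$ inputs, and that the cost of each input has conditional $r$th moment at most $M$, given the past. Then the total cost has $r$th moment at most a constant times $M$. Indeed, the event $\{J\ge i\}$ is decided before input $i$ is produced. For $r\ge1$, Minkowski's inequality bounds the $L^r$ norm of the total by $M^{1/r}\sum_i\mathbb P(J\ge i)^{1/r}$. For $r<1$, subadditivity bounds the moment by $M\,\mathbb EJ$. We use this composition rule without further comment.

Nacu and Peres [17] proved that, for each $\varepsilon>0$, one can make a $2p$-coin from $p$-coins for all $p\in[0,1/2-\varepsilon]$, with a geometric tail bound on the number of inputs that is uniform in $p$. By first thinning and then doubling repeatedly, one obtains for any fixed $c,\varepsilon>0$ a fast procedure that makes a $cp$-coin whenever $cp\le1-\varepsilon$. We call this *scaling*.

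**Lemma 2.** *Fix $\varepsilon\in(0,1)$ and $0<\theta<\lambda\le1$. There is a fast procedure that makes a $(\theta a/\beta)$-coin from $a$-signs and $\beta$-signs, whenever $a,\beta\in[\varepsilon,1]$ and $\lambda a\le\beta$.*

**Proof.** An $a$-sign is negative with probability $(1-a)/2$. Scaling gives a $(1-a)$-coin, and hence an $a$-coin. In the same way we obtain a $v$-coin, where $v=(1-\beta)/(1-c)$ and $c=\varepsilon/2$.

Following [12, Proposition 1], draw $J$ with $\mathbb P(J=j)=c(1-c)^j$ for $j\ge0$, and multiply $J$ independent $v$-coins. The result is a $(c/\beta)$-coin. Multiply it by an $a$-coin and scale by $\theta/c$. This is allowed because $\theta a/\beta\le\theta/\lambda<1$. $\square$

**Lemma 3.** *For each integer $D\ge1$, one can make a $D\mu$-sign from $\mu$-signs whenever $|\mu|\le1/(8D)$. The number of inputs has $r$th moment at most $C_rD^{2r}$, where $C_r$ depends only on $r$.*

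**Proof.** Add input signs until their sum $S$ reaches $\pm D$. Before that time, $S^2$ has drift $1+2\mu S\ge3/4$. The mean exit time is therefore at most $4D^2/3$ from every starting point. By the Markov property, the exit time divided by $D^2$ has a uniformly geometric tail. By the gambler's ruin formula, the exit side is a $v$-sign, where
$$v=\tanh(D\operatorname{artanh}\mu),\qquad |v|\le D|\mu|\le1/8 .$$

We next make a $4v$-sign. Put $p=(1+v)/2\in[7/16,9/16]$. Two scalings give a coin with bias $p'=\frac85(1-p)\le\frac9{10}$, and then a coin with bias $\frac52(1-p')=(1+4v)/2\le\frac34$.

Now let $H(z)=D\tanh(D^{-1}\operatorname{artanh}z)=\sum_{j\ge1}a_jz^j$, so that $H(v)=D\mu$. For complex $w$ with $|w|<\pi/2$ we have $|\tanh w|\le\tan|w|$. Hence, for $|z|\le1/2$,
$$|H(z)|\le D\tan\big(D^{-1}\operatorname{artanh}\tfrac12\big)\le\tan\big(\operatorname{artanh}\tfrac12\big)<1 .$$
Cauchy's estimate gives $|a_j|\le2^j$. Choose $j\ge1$ with probability $2^{-j}$, and multiply $j$ independent $4v$-signs by an independent $(a_j2^{-j})$-sign. The result has mean $\sum_ja_jv^j=D\mu$. The procedure that turns $v$-signs into this output is fast, uniformly in $D$. $\square$

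The next lemma is the source of the finite cost. At a frequency where each of $k$ Fourier transforms is of order $1/D$, we pay about $D^2$ variates, but that frequency needs only a weight of order $D^{-k}$.

**Lemma 4.** *Let $\mu_i(dy)=b_i(y)G_i(dy)$ for $1\le i\le k$, where the $b_i$ are known functions with values in $[0,1]$, and the distributions $G_i$ can be sampled. Suppose that*
$$|\hat\mu_i(\xi)|\le L_1(1+|\xi|)^{-\gamma}\quad\text{with }L_1\ge1,\qquad\text{and}\qquad\gamma(k-2r)>1 .$$
*Then $\mu_1*\dots*\mu_k$ has a continuous density $g$. For any given $u$, one can make a $(g(u)/C_0)$-sign at a cost whose $r$th moment is at most $C_1$. The constants $C_0\ge1$ and $C_1$ depend only on $k,r,\gamma,L_1$.*

**Proof.** Let $\alpha_{i,0}(\xi)$ and $\alpha_{i,1}(\xi)$ be the real and imaginary parts of $\hat\mu_i(\xi)$. Since $\gamma k>1$, Fourier inversion gives a continuous density
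$$g(u)=\frac1{2\pi}\int\sum_{\zeta\in\{0,1\}^k}\cos\Big(\frac\pi2\sum_i\zeta_i-\xi u\Big)\prod_{i=1}^k\alpha_{i,\zeta_i}(\xi)\,d\xi.\tag{2}$$

One variate $Y$ from $G_i$ yields a sign with mean $\alpha_{i,0}(\xi)/(16L_1)$: give the sign conditional mean $b_i(Y)\cos(\xi Y)/(16L_1)$. The sine does the same for $\alpha_{i,1}$. Put $D(\xi)=\lceil(1+|\xi|)^\gamma\rceil$. These means are at most $1/(8D(\xi))$ in absolute value, so Lemma 3 multiplies them by $D(\xi)$.

Draw $\xi$ with density proportional to $D(\xi)^{-k}$, and draw $\zeta$ uniformly. Multiply the $k$ corresponding amplified signs by an independent sign whose mean is the cosine in (2). The factors $D(\xi)^k$ cancel, and the result has mean $g(u)/C_0$, where
$$C_0=\frac{(32L_1)^k}{2\pi}\int D(\xi)^{-k}d\xi .$$
Multiplying by one more sign of known mean enlarges $C_0$ if necessary. The $r$th moment of the cost is at most a constant times $\int D(\xi)^{2r-k}d\xi$, which is finite. $\square$

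**Proof of Theorem 1.** Fix $\theta\in(\lambda',\lambda)$ and an integer $k\ge2$ with $\gamma(k-2r)>1$. Put $d=k(K+1)$. The scheme has three further parameters, an integer $N$ and numbers $\delta,\varepsilon\in(0,1)$, which are chosen in Step 5. We take $n=m+N$. Steps 1 and 2 concern a run of $N$ transitions from a state $y=(s,c)$.

*Step 1: the family tree of the clocks.* The *parent* of a new clock is the clock that triggered the transition at which it was set. Following parents leads back to an initial clock, called its *root*. The *lineage* of a clock is the set of new clocks on this path, including the clock itself if it is new. Its *generation* is the size of its lineage. Its scheduled expiry time equals the initial reading of its root plus the lengths of the clocks in its lineage.

Call a clock *final* if it triggers transition $N$ or is running just after it. There are at most $K+1$ final clocks. The readings in $X_N$ are differences of their expiry times.

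Fix a smooth function $b\ge0$ that is positive exactly on $(-1,1)$ and satisfies $\sum_{j\in\mathbb Z}b(t-j)=1$. Put $b_j(t)=b(t/\delta-j)$. Give the $i$th new clock, of length $Y_i$, a random *tag* that equals $j$ with probability $b_j(Y_i)$.

The *record* $\omega$ of the run lists the discrete states, the triggering events and the tags $j_i$. It determines the family tree and the event $e(i)$ of each new clock. We make two definitions.

- The record is *deep* if every final clock has generation at least $d$.
- The record is *safe for $y=(s,c)$* if it starts at $s$ and the following holds for all lengths $t_i$ with $b_{j_i}(t_i)>0$: at each transition, the recorded trigger has strictly the earliest expiry time among the running clocks.

If $\omega$ is safe for $y$, then the order of events places no further constraint on the lengths. Hence
$$\mathbb P_y(\text{record}=\omega,\ Y_i\in dt_i\text{ for all }i)=\rho(\omega)\prod_ib_{j_i}(t_i)F_{e(i)}(dt_i),\tag{3}$$
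where $\rho(\omega)$ is the product of the routing probabilities along $\omega$.

*Step 2: long sums separate the initial state from the final state.* Let $\omega$ be deep. We claim that there are disjoint sets $B_1,\dots,B_q$, each of $k$ new clocks and with $q\le K+1$, such that the lineage of each final clock contains one of these sets and is disjoint from the others.

For a new clock $i$, let $\Gamma(i)$ be the set of final clocks whose lineage contains $i$. Two such sets are either disjoint or nested. Along the lineage of a final clock, $\Gamma(i)$ therefore takes at most $K+1$ values, and one of them is taken at least $k$ times.

Call a nonempty set *heavy* if it equals $\Gamma(i)$ for at least $k$ new clocks $i$. The maximal heavy sets partition the final clocks. For each of them choose, by a fixed rule, $k$ clocks with that value of $\Gamma(i)$. These are the required blocks.

Let $e_l$ be the event of the common root of $B_l$, and set
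$$U_l=c_{e_l}+\sum_{i\in B_l}Y_i,\qquad U=(U_1,\dots,U_q).$$
Let $V$ list the lengths of the new clocks outside the blocks. Every final expiry time is one of the $U_l$ plus some entries of $V$. Thus
$$X_N=\Psi(\omega,U,V)\tag{4}$$
for a function $\Psi$ that does not involve $y$.

The Fourier transform of $b_j$ decreases rapidly, and its modulus does not depend on $j$. Convolve it with the transform of $F_e$, and use
$$(1+|\xi+\xi'|)^{-\gamma}\le(1+|\xi|)^{-\gamma}(1+|\xi'|)^\gamma.$$
This shows that every measure $b_jF_e$ satisfies the hypothesis of Lemma 4, with a known $L_1$ depending only on $b,\delta,L,\gamma$.

Let $g_l\le C_0$ be the continuous density of the convolution of the measures $b_{j_i}F_{e(i)}$, $i\in B_l$. Define
$$\kappa(y;\omega,u)=\prod_{l=1}^qg_l(u_l-c_{e_l})$$
if $\omega$ is safe for $y$, and $\kappa(y;\omega,u)=0$ otherwise. By (3),
$$\mathbb P_y(\text{record}=\omega,\ \omega\text{ is safe for }y,\ U\in du,\ V\in dv)=\kappa(y;\omega,u)\,du\,M_\omega(dv).\tag{5}$$
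Here $M_\omega$ has mass at most one. It depends on $F$ but not on $y$.

*Step 3: the scheme.* For deep $\omega$, put
$$a(\omega,u)=\int\kappa(y;\omega,u)\,\varphi(dy),\qquad\beta_x(\omega,u)=\int\kappa(y;\omega,u)\,P_F^m(x,dy).$$
By (1), $\lambda a\le\beta_x$ for $x\in A$. Define $\kappa_0$ and $a_0$ in the same way as $\kappa$ and $a$, with $\psi_e(t)\,dt$ in place of $F_e(dt)$. These functions are known. The convolutions involved are continuous, so $\kappa_0\le\kappa$ and $a_0\le a$ everywhere.

Given $x\in A$, simulate $m+N$ transitions, and form $\omega$ from the last $N$ of them. Call this last stretch *good* if $\omega$ is deep, $\omega$ is safe for the state at which the stretch begins, and $a_0(\omega,U)\ge\varepsilon$. If it is not good, set $Z=0$. If it is good, use fresh variates to make $Z$ a coin with bias
$$\frac{\theta\,a(\omega,U)}{\beta_x(\omega,U)}.\tag{6}$$

Integrate (5) against $P_F^m(x,dy)$ and multiply by (6). The factor $\beta_x$ cancels, leaving
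$$\mathbb P_x(Z=1,\ \text{record}=\omega,\ U\in du,\ V\in dv)=\theta\,a(\omega,u)\,I(a_0(\omega,u)\ge\varepsilon)\,du\,M_\omega(dv).$$
Now integrate (5) against $\varphi$ and compare. By (4),
$$\mathbb P_x(Z=1,\ X_n\in\cdot)=\theta\,\mathbb P_\varphi(\text{the first }N\text{ transitions are good},\ X_N\in\cdot).\tag{7}$$
The right side does not depend on $x$.

*Step 4: making the coin.* Hold $\omega$ and $U=u$ fixed, and draw a fresh $y$ from $\varphi$. If $\omega$ is not safe for $y$, return a fair sign. Otherwise return the product of $q$ independent signs from Lemma 4, with means $g_l(u_l-c_{e_l})/C_0$. The result has mean $a/C_0^q$.

If $y$ is instead generated by $m$ fresh transitions from $x$, which costs at most $mK$ variates, then the result has mean $\beta_x/C_0^q$. On a good stretch both means are at least $\lambda\varepsilon/C_0^{K+1}$. Lemma 2 therefore produces the coin (6). The $r$th moment of the total cost is bounded uniformly in $x$, $F$, $\omega$ and $u$.

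*Step 5: choosing the parameters.* Take $\eta>0$ with $\theta(1-4\eta)\ge\lambda'$. By (7), it suffices to make a run from $\varphi$ good with probability at least $1-4\eta$, for all $F\in\mathscr F$.

Esseen's inequality [5] states that
$$\sup_tF_e([t,t+h])\le Ch\int_{-1/h}^{1/h}|\hat F_e(\xi)|\,d\xi$$
for an absolute constant $C$. Let $Q(h)$ be the supremum of the left side over $e$ and $F\in\mathscr F$. By A1, $Q(h)\to0$ as $h\to0$.

We first choose $N$. Each clock has at most $K$ children, so even an infinite run contains at most $dK^d$ new clocks of generation less than $d$. The generation of a clock is known before its length is drawn, so their total length has mean at most $LdK^d$. The latest expiry time among all clocks of generation less than $d$ is thus bounded in probability, uniformly in $F$.

Take $h_0>0$ with $Q(h_0)\le1/2$. In any $K+1$ consecutive transitions, some trigger is a clock that was set during those transitions. With conditional probability at least $2^{-K(K+1)}$, all clocks set during them exceed $h_0$, and then time advances by at least $h_0$. The time of transition $N$ therefore tends to infinity in probability, uniformly in $F$. No final clock expires before that time. Hence we can fix $N$ so that the record is deep with probability at least $1-\eta$.

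We next choose $\delta$. The run involves at most $K(N+1)$ clocks. Consider two of them, not both initial, and condition on the history just before the later one is drawn. Their expiry times lie within $h$ of each other with probability at most $Q(2h)$. The initial readings are distinct and have the fixed law $\varphi$. So there is an $h>0$ such that, with probability at least $1-\eta$, all expiry times are more than $h$ apart.

Take $\delta<1$ with $4N\delta\le h$. Varying the lengths within the ranges allowed by their tags moves each expiry time by less than $2N\delta$. The record is therefore safe on this event.

Finally we choose $\varepsilon$. There is a finite set of records that has probability at least $1-\eta$ for every $F$. For the tags this follows from the bound on the means. For the states and triggers, the probability of a given sequence is at most the $\varphi$-probability of its first discrete state times its routing product. These bounds do not involve $F$, and their sum is at most $K^N$.

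Fix a deep record $\omega$ in this finite set. By A2, each factor of $\kappa_0$ is positive on a certain bounded open interval, possibly empty. The corresponding $g_l$ vanishes outside that interval. Hence $\kappa\le C_0^q\,I(\kappa_0>0)$. By (5), the probability that $\omega$ occurs, is safe, and has $a_0(\omega,U)<\varepsilon$ is at most
$$C_0^q\iint I\big(\kappa_0(y;\omega,u)>0,\ a_0(\omega,u)<\varepsilon\big)\,du\,\varphi(dy).$$
This bound is finite and does not involve $F$. It tends to zero with $\varepsilon$, because $a_0(\omega,u)=0$ implies that $\kappa_0(y;\omega,u)=0$ for $\varphi$-almost every $y$. Choose $\varepsilon$ so that these finitely many bounds sum to at most $\eta$. $\square$

## 4. The price of splitting early

One might hope to take $n=m$ in Theorem 1, or to dispense with the uniform decay in A1. The example of the introduction shows that neither is possible in general.

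Take two events, each of which is reset when it triggers. Let both clocks have the same density $f$ on $(0,1)$. The state is $(c_1,c_2)$, and we put
$$A=\{(c_1,c_2):|c_2-c_1-\tfrac12|<\tfrac1{64}\}.$$
We consider two classes of densities.

- $\mathscr C_1$ consists of the smooth densities with $f\ge1/2$ and $|f^{(i)}|\le i!$ for all $i\ge1$.
- $\mathscr C_2$ consists of the densities $f_{j,t}(y)=1+t\cos(2\pi jy)$, for integers $j\ge1$ and $0\le t\le1/2$.

The class $\mathscr C_1$ satisfies A1 with $\gamma=1$, and A2. The class $\mathscr C_2$ satisfies A2 and the bound on the mean, but its characteristic functions do not decay uniformly. For both classes (1) holds with $m=2$, since from any state in $A$ the law of $X_2$ has density at least $1/4$ on $(0,1)\times(0,1/4)$.

**Theorem 5.** *Let $n\ge2$ and $r>0$.*

(a) *There is an $n$-step splitting scheme on $A$ for $\mathscr C_1$ with $\sup_{f,x}\mathbb E_xT^r<\infty$ if and only if $r<(n-1)/2$. In fact, every $n$-step scheme for $\mathscr C_1$ has $\mathbb E_xT^{(n-1)/2}=\infty$ under the uniform density, for some $x\in A$.*

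(b) *There is no $n$-step splitting scheme on $A$ for $\mathscr C_2$.*

As in [10], the negative statements rest on a change of measure. We use it to show that the distribution of an output reveals how that output was assembled from the variates.

Let $Y_1,Y_2,\dots$ be the variates that a procedure draws. Write $\mathbb E_{j,t}$ for expectation under $f_{j,t}$, and $\mathbb E_0$ for expectation under the uniform density. For a real output $W$, let $H_q(W)$ be the event that
$$W\equiv\pm Y_{i_1}\pm\dots\pm Y_{i_q}\pmod1$$
for some choice of signs and some $i_1<\dots<i_q\le T$.

**Lemma 6.** *Let $k\ge1$. Consider two procedures, each of which returns a pair $(w,W)\in[0,1]\times\mathbb R$. Suppose that one of the following holds.*

(a) *Their outputs have the same law under every $f\in\mathscr C_1$, and both have $\mathbb E_0T^{k/2}<\infty$.*

(b) *Their outputs have the same law under every $f\in\mathscr C_2$.*

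*Then $\mathbb E_0[w;H_k(W)]$ is the same for both procedures.*

**Proof.** We show how to recover this quantity from the numbers $\mathbb E_{j,t}G_j$, where $G_j=w\cos(2\pi jW)$.

Put $h_l=\cos(2\pi jY_l)$. The likelihood ratio is
$$\Lambda_i=\prod_{l\le i\wedge T}(1+th_l)=\sum_{q\ge0}t^qS_q(i),$$
where $S_q(i)$ is the $q$th elementary symmetric polynomial in $h_1,\dots,h_{i\wedge T}$.

Write $\operatorname{Av}_j$ for the limit of averages over $1\le j\le J$ as $J\to\infty$. Then $\operatorname{Av}_j\cos(2\pi ju)=I(u\in\mathbb Z)$. Different signed sums of the $Y_i$ are almost surely different modulo 1. Expanding products of cosines therefore gives, for each fixed $M$,
$$\operatorname{Av}_j\mathbb E_0[G_jS_q(M)]=2^{-q}\,\mathbb E_0[w;H_q^M(W)].\tag{8}$$
Here $H_q^M$ is defined like $H_q$, using only indices up to $T\wedge M$.

*Case (b).* Apply (8) with $w$ replaced by $wI(T\le M)$. This gives
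$$\operatorname{Av}_j\mathbb E_{j,t}[G_j;T\le M]=\sum_q(t/2)^q\,\mathbb E_0[w;H_q(W),T\le M].$$
The special case $w=1$, $W=0$ shows that $\operatorname{Av}_j\mathbb P_{j,t}(T>M)=\mathbb P_0(T>M)$. We may thus let $M\to\infty$, and obtain
$$\operatorname{Av}_j\mathbb E_{j,t}G_j=\sum_q(t/2)^q\,\mathbb E_0[w;H_q(W)],\qquad0\le t\le1/2 .$$
This determines every coefficient of the series.

*Case (a).* Norms below are taken under $\mathbb P_0$, and a star denotes the supremum over time of the absolute value. We have
$$S_q(i)=\sum_{l\le i\wedge T}S_{q-1}(l-1)h_l,$$
and the $h_l$ are martingale differences bounded by one.

For $1\le p<\infty$, the Burkholder–Davis–Gundy inequality [4] bounds the $L^p$ norm of the supremum of a martingale started at zero by a constant times the $L^p$ norm of its square function. Together with Hölder's inequality, it gives for $1\le q\le k$
$$\|S_q^*\|_{k/q}\le C\|S_{q-1}^*T^{1/2}\|_{k/q}\le C\|S_{q-1}^*\|_{k/(q-1)}\|T^{1/2}\|_k,\tag{9}$$
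where $k/0=\infty$ and $S_0=1$. These norms are thus bounded uniformly in $j$. In the same way,
$$\sup_j\mathbb E_0|S_k(T)-S_k(M)|\le C'\|T^{1/2}I(T>M)\|_k\to0\qquad(M\to\infty).$$
Combining this with (8) gives
$$\operatorname{Av}_j\mathbb E_0[G_jS_k(T)]=2^{-k}\,\mathbb E_0[w;H_k(W)].$$

For fixed $j$, the density $f_{j,t}$ belongs to $\mathscr C_1$ for all small $t$. So it remains to prove that
$$\mathbb E_{j,t}G_j=\sum_{q=0}^kt^q\,\mathbb E_0[G_jS_q(T)]+o(t^k)\qquad(t\downarrow0).\tag{10}$$

Let $t\le1/2$. Let $\sigma$ be the minimum of $T$ and the first $i$ with $\Lambda_i>2$, so that $\Lambda_{i\wedge\sigma}\le3$. Define
$$R_q(i)=t^{-q}\Big(\Lambda_{i\wedge\sigma}-\sum_{l=0}^qt^lS_l(i\wedge\sigma)\Big).$$
Then $R_q(i)=\sum_{l\le i\wedge\sigma}R_{q-1}(l-1)h_l$ for $q\ge1$. Also $R_0^*\le2$, and $R_0^*\to0$ almost surely as $t\downarrow0$. Dominated convergence gives $\|R_0^*T^{1/2}\|_k\to0$. The argument for (9) then gives $\|R_q^*\|_{k/q}\to0$ for $1\le q\le k$.

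Let $B=\{\Lambda_\sigma>2\}$, so that $\mathbb P_0(B)\to0$. On $B$ we have $1<t(S_1^*+R_1^*)$. Hence
$$\mathbb P_0(B)\le t^k\,\mathbb E_0[(S_1^*+R_1^*)^k;B]=o(t^k),$$
and $\mathbb P_{j,t}(B)=\mathbb E_0[\Lambda_\sigma;B]\le3\,\mathbb P_0(B)=o(t^k)$. Off $B$ we have $\sigma=T$. It follows that
$$\mathbb E_{j,t}G_j=\sum_{q=0}^kt^q\,\mathbb E_0[G_jS_q(T);B^c]+o(t^k).$$
Finally, for $1\le q\le k$,
$$t^q\,\mathbb E_0[S_q^*;B]\le t^q\,\|S_q^*I(B)\|_{k/q}\,\mathbb P_0(B)^{1-q/k}=o(t^k).$$
The restriction to $B^c$ can therefore be removed, which proves (10). $\square$

**Proof of Theorem 5.** Put $k=n-1$. Write $X_i=(C_{i,1},C_{i,2})$ and $\Delta_i=C_{i,2}-C_{i,1}$. In an ordinary simulation with new clocks $Y_1,\dots,Y_n$,
$$\Delta_k=\Delta_0\pm Y_1\pm\dots\pm Y_k,\qquad X_n=\begin{cases}(Y_n,\Delta_k)&\text{if }\Delta_k>0,\\(-\Delta_k,Y_n)&\text{if }\Delta_k<0.\end{cases}\tag{11}$$

We prove the negative statements together. Choose $x,x'\in A$ whose offsets $\Delta$ and $\Delta'$ differ. Neither $\Delta$ nor $\Delta'-\Delta$ is an integer. Suppose that a scheme exists for $\mathscr C_2$, or that one exists for $\mathscr C_1$ with $\mathbb E_0T^{k/2}<\infty$ from both $x$ and $x'$. For either starting state, define
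$$W_1=C_{n,2}-\Delta,\qquad W_2=-C_{n,1}-\Delta .$$
All probabilities that follow refer to the uniform density.

For ordinary simulation from $x$, (11) shows that $H_k(W_1)$ holds when $\Delta_k>0$, and that $H_k(W_2)$ holds when $\Delta_k<0$. The scheme's path has the same law as that of ordinary simulation. Apply Lemma 6 with $w=I(\Delta_k>0)$ and with $w=I(\Delta_k<0)$. It shows that $H_k(W_1)\cup H_k(W_2)$ has probability one for the scheme started at $x$.

For ordinary simulation from $x'$, each $W_i$ is a noninteger constant plus a signed sum of the variates. An integer combination of the variates either vanishes identically or has a continuous distribution. Both events $H_k(W_i)$ thus have probability zero. By Lemma 6 with $w=1$, the same holds for the scheme started at $x'$.

By Definition 1, the pair $(Z,ZW_i)$ has the same law from $x$ as from $x'$, under every density in the class. A last application of Lemma 6 gives
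$$\mathbb P_x(Z=1)\le\sum_{i=1}^2\mathbb P_x(Z=1,H_k(W_i))=\sum_{i=1}^2\mathbb P_{x'}(Z=1,H_k(W_i))=0 .$$
This contradicts $\lambda_F>0$.

It remains to construct a scheme for $\mathscr C_1$ when $r<k/2$. Let $b$ be a smooth function with values in $[0,1]$ that is positive exactly on $(1/(8k),1/(4k))$. Integration by parts shows that the Fourier transform of $bf$ decays faster than any power, uniformly over $\mathscr C_1$. Lemma 4 therefore applies to the $k$-fold convolution $g=(bf)^{*k}$, with $\gamma$ so large that $\gamma(k-2r)>1$. Since $f\ge1/2$, there is a known $\varepsilon\in(0,1)$ with $g/C_0\ge\varepsilon$ on $[5/32,7/32]$.

Simulate $n$ transitions from $x\in A$, and retain the run with probability $\prod_{i\le k}b(Y_i)$. On a retained run $Y_1+\dots+Y_k<1/4$. The first event then triggers every transition, and $X_n=(Y_n,R)$ with $R=\Delta_0-Y_1-\dots-Y_k$.

If the run is retained and $|R-5/16|<1/64$, then $\Delta_0-R\in[5/32,7/32]$. In that case use Lemmas 2 and 4 to make $Z$ a coin with bias $\varepsilon C_0/(2g(\Delta_0-R))$. In all other cases set $Z=0$. Then
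$$\mathbb P_x(Z=1,\ Y_n\in dy,\ R\in du)=\tfrac12\varepsilon C_0\,f(y)\,I\big(|u-\tfrac5{16}|<\tfrac1{64}\big)\,dy\,du.$$
This does not depend on $x$, and the cost has a uniformly bounded $r$th moment. $\square$

## 5. Discussion

What does Theorem 1 give in a long simulation? Run the chain in the usual way. Whenever it is in $A$ and no attempt is in progress, begin an *attempt*: simulate the next $n$ transitions and compute their flag.

**Corollary 7.** *Use the scheme of Theorem 1, and let $F\in\mathscr F_0$.*

(a) *Suppose that $A$ is visited infinitely often, almost surely, from every state. Then the ends of the flagged attempts divide the path, after an initial segment, into identically distributed one-dependent cycles. The mean number of attempts per cycle is at most $1/\lambda'$. The number of variates spent on the attempts in a cycle has $r$th moment bounded uniformly in $F$.*

(b) *Suppose that $P_F(x,A)=1$ for all $x\in A$, and start the chain in $A$. Then the state at the beginning of the second flagged attempt has exactly the unique stationary distribution on $A$. The cost of obtaining it has $r$th moment bounded uniformly in $F$.*

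**Proof.** Given the history at its beginning, an attempt is flagged with probability $\lambda_F\ge\lambda'$. If it is flagged, the subsequent process is the chain started from $\nu_F$, independently of that history. This gives the cycle structure. The number of attempts per cycle is geometric, so the moment bounds follow from the composition rule.

For (b), let $Q_F(x,\cdot)$ be the law of $X_n$ given $Z=0$. The output has distribution
$$\pi=\sum_{j\ge0}\lambda_F(1-\lambda_F)^j\,\nu_FQ_F^j,$$
which is the mixture used in [1,12,15]. It is the unique distribution on $A$ that solves $\pi=\lambda_F\nu_F+(1-\lambda_F)\pi Q_F$, and this equation says that $\pi=\pi P_F^n$. Since $\pi P_F$ solves it too, $\pi P_F=\pi$. $\square$

**Remark 2.** Both parts apply to the superposition of any number $K$ of renewal processes that satisfy A1 and A2 with $I_e=(0,1)$. Let $A$ be the set of states with all readings below 1. Restrict the first four new clocks of each stream to $(1/4,3/4)$, and require the third to expire in $(1.9,2)$. By A2, these expiry times and the fourth clocks have a joint density that is bounded below on their range, uniformly over $A$ and $\mathscr F$. They determine $X_{4K}$. So (1) holds with $m=4K$, for a known $\lambda$ and $\varphi$.

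These results are consistent with the theorems of [10]. Those theorems concern the residual for a prescribed $m$, $\lambda$ and $\varphi$, over classes of distributions with no clock structure. Theorem 1 uses that structure, gives up a little of $\lambda$, and lets the regeneration occur later, with a distribution that depends on $F$.

With those concessions, the conclusion suggested in [10] fails if "practical" is read as "of finite expected cost". We make no claim that the constants are small. They may grow rapidly with $K$, and we have not counted the work of evaluating the known function $a_0$.

We can now answer the opening question, for the class $\mathscr C_1$. Two arrivals are enough for an exact flag. With two or three arrivals, however, every method has infinite expected cost for some density and initial offset. Four arrivals are necessary and sufficient for a finite mean, and six for a finite variance. Any prescribed moment can be made finite by waiting longer, but no fixed wait makes them all finite.
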